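# Beyond Mixture Weighting: Sharp Replay Error Bounds for a Shared Reward Model without Logged Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

When propensities are not logged, candidate ranking policies are often evaluated by replaying them against one learned reward model. Malmir et al. (2026) bound the resulting error by a cold-start term plus the square root of a sum of model, weight and generalization errors. We replace their training step and determine the optimal bound to first order. For a given candidate, let $\alpha$ and $\varepsilon$ be the $L_1$ errors of the model class and of the estimated weights, and let $\nu$ be the mass lost by capping density ratios at $B$. One shared model attains value error $\min\{\varepsilon,(B-1)\alpha\}+\nu$ and overlap error $2\alpha+\min\{\varepsilon,(B-1)\alpha\}$ for all candidates at once, up to sampling terms logarithmic in their number. It needs no knowledge of $\alpha$, $\varepsilon$ or $\nu$. Among procedures that are consistent under a correct model, both expressions are minimax optimal up to a factor that tends to one as the errors shrink. If consistency is dropped and there is no cold start, the optimum is obtained by replacing $\varepsilon$ with $\varepsilon/2$.

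## 1 Introduction

An ad platform can test only a few ranking policies online, so it screens the rest on historical logs. These logs rarely record the probability with which an ad was shown. A common solution is the Direct Method (DM), which fits a reward model and averages its predictions over the actions each candidate would have taken.

Malmir et al. (2026) fit a single model for $N$ candidates. They minimize a loss reweighted toward a mixture of the candidates, with shares $\beta_j$ and with weights supplied by a domain classifier. Their Theorem 3.3 states that, with high probability,

$$
|\widehat V_j^{\rm DM}-V_j|\le \mathcal E^{\rm ov}_j(\tau)+\mu_j(\tau)+\sqrt{\frac{\log(2N/\delta_{\rm ev})}{2m}},
\qquad
\mathcal E^{\rm ov}_j(\tau)\le\sqrt{\frac{c_\ell}{\beta_j}\big(A_{\mathcal F}+\varepsilon_{\rm opt}+2\Gamma_n+2L_{\max}\varepsilon_w\big)}. \tag{1}
$$

Here $\mathcal E_j^{\rm ov}(\tau)$ is the model's absolute error on the overlap region, $\mu_j(\tau)$ is the cold-start mass, and $m$ is the number of replay contexts. The four terms under the second root are the approximation, optimization, generalization and weight errors. The constants $c_\ell$ and $L_{\max}$ depend on the loss.

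This bound is small only when both the class and the weights are accurate. It requires one member of the class to fit every candidate. With uniform shares and $\Gamma_n\asymp n^{-1/2}$, its sampling term has order $\sqrt N\,n^{-1/4}$. We show that a shared model can avoid all three restrictions, and we identify the error that cannot be avoided. The paper makes three contributions.

(1) **A training rule for the shared model.** From the same estimated mixture weight, we build one reward model in a single pass over the training fold. Evaluation is still plain replay, with no residual correction.

(2) **A stronger replay bound.** Theorem 3.3 replaces the root of a sum by the minimum of a term linear in the weight error and a term linear in the approximation error. Each candidate is compared with its own best model. In the notation of (1), the limiting value error is at most $\varepsilon_w/\beta_j$ plus the candidate's mass outside the logging support, whatever the model class (Corollary 3.4).

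(3) **Matching lower bounds.** Theorem 4.2 shows that the coefficients of the approximation, weight and cold-start errors are jointly optimal among consistent procedures, for every cap. It also shows that consistency costs a factor of exactly two on the weight error, to first order.

## 2 Literature Review

Several estimators treat one candidate at a time. Inverse propensity scoring with estimated, clipped weights (Strehl et al., 2010) has bias at most $\varepsilon+\nu$, but gains nothing from a good model class. Balancing weights (Hirshberg and Wager, 2021; Li and Jiang, 2026) use the class instead and pay a term linear in its misspecification. Doubly robust (DR) estimators (Dudík et al., 2011) have a bias bounded by a product of two $L_2$ errors. That product is optimal up to constants when only those errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Our lower bounds concern $L_1$ errors and identify the constants. They hide a correlation between propensity and reward, an idea due to Robins and Ritov (1997).

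A second line of work studies approximation factors under misspecification. For $L_1$ regression without shift, Li, Han and Jun (2026) show that an estimator of Baraud and Maillard attains factor 3, and that this is optimal among proper learners. Fitting that estimator once per candidate would give limiting overlap error $3B\alpha$ by a change of measure. Adding a DR correction would give value error $\min\{\varepsilon,3(B-1)\alpha\}+\nu$. We obtain $(B+1)\alpha$ and $\min\{\varepsilon,(B-1)\alpha\}+\nu$ with one uncorrected model. In density estimation the optimal improper factor is 2 (Bousquet et al., 2019, 2021), and it is now attained at the optimal sample size (Kale et al., 2026, by multiplicative weights; Aamand et al., 2026). From Bousquet et al. we borrow the idea of staying as close to every hypothesis as the truth is. The leading 2 in our overlap bound is this familiar constant; our contribution there is the exact additional cost of unknown propensities. Amortila et al. (2024) avoid amplification by the density ratio under the stronger assumption of sup-norm misspecification. Our hinge tests ignore small disagreements, as their filter does.

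Finally, one model can be made to serve many targets. Forcing weighted residuals to vanish, so that a plug-in estimate inherits the robustness of weighting, is the idea behind targeted learning (van der Laan and Rubin, 2006) and universal adaptability (Kim et al., 2022). Multi-group learning gives simultaneous excess-loss bounds (Tosh and Hsu, 2022), including fast rates (Sun et al., 2026), and our squared-error inequality is of that type. Our algorithm is an instance of defensive forecasting (Vovk et al., 2005). It uses the product update of Cesa-Bianchi et al. (2007) and a second-order online-to-batch argument in the spirit of Wintenberger (2017).

## 3 Approach

### 3.1 Problem Setup

An impression is a pair $z=(x,a)$ of a context and an action from a countable set. Contexts have law $P_X$. The logger chooses $a$ with unknown probability $e(x,a)$, which may be zero or one. Write $P_0$ and $\mathbb E_0$ for the law of a logged impression and its expectation. The reward $Y\in[0,1]$ has conditional mean $r^\star(z)$ under every policy.

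The candidates $\pi_1,\dots,\pi_N$ are deterministic and can be replayed. Let $G_j=\{(x,a):a=\pi_j(x)\}$, and let $P_j$ and $\mathbb E_j$ refer to $(X,\pi_j(X))$ with $X\sim P_X$. The value and its replay estimate are

$$
V_j=\mathbb E_j[r^\star],\qquad \widehat V_j^{\rm DM}=\frac1m\sum_{l=1}^m\widehat r\big(X'_l,\pi_j(X'_l)\big).
$$

The model class $\mathcal F$ consists of $[0,1]$-valued functions. The expectations $\mathbb E_0$ and $\mathbb E_j$ integrate over a fresh impression, with fitted functions held fixed.

We now define the quantities from (1) that we use. Put $p_{\rm mix}=\sum_j\beta_j\mathbf 1_{G_j}$, where $\beta_j>0$ and $\sum_j\beta_j=1$. The mixture weight is $w=p_{\rm mix}/e$. Its clipped estimate is $\widetilde w\in[0,W]$, with error $\varepsilon_w=\mathbb E_0|\widetilde w-w|$. The overlap region is

$$
\mathcal O_j(\tau)=\Big\{z\in G_j:\ \frac{e(z)}{e(z)+\sum_k\mathbf 1_{G_k}(z)}\ge\tau\Big\},
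$$

which is empty unless $\tau\le 1/2$. Then $\mu_j(\tau)=1-P_j(\mathcal O_j(\tau))$ and $\mathcal E_j^{\rm ov}(\tau)=\mathbb E_j[|\widehat r-r^\star|\mathbf 1_{\mathcal O_j(\tau)}]$. The term $A_{\mathcal F}$ is the smallest $w$-weighted excess loss in $\mathcal F$. The calibration assumption of Malmir et al. gives

$$
\inf_{f\in\mathcal F}\mathbb E_0[w(f-r^\star)^2]\le c_\ell A_{\mathcal F}. \tag{2}
$$

### 3.2 Candidate Weights from the Mixture Weight

Replay determines $p_{\rm mix}$ exactly. Hence $\widetilde w/p_{\rm mix}$ estimates $1/e$, and it supplies a weight for every candidate.

**Definition 3.1 (Capped weights and errors for policy $\pi_j$).** For a cap $B\ge1$, let $\omega=\min\{B,\max\{1,\widetilde w/p_{\rm mix}\}\}$ on $\bigcup_kG_k$, and set

$$
w_j=\mathbf 1_{G_j}\min\{1/e,B\},\qquad \widehat w_j=\mathbf 1_{G_j}\,\omega .
$$

The weight error, cold-start mass and overlap error are

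$$
\varepsilon_j=\mathbb E_0|\widehat w_j-w_j|,\qquad \nu_j=\mathbb E_j(1-Be)_+,\qquad \mathcal E_j=\mathbb E_0\big[w_j|\widehat r-r^\star|\big].
$$

The absolute and squared approximation errors are

$$
\alpha_j=\inf_{f\in\mathcal F}\mathbb E_0\big[w_j|f-r^\star|\big],\qquad A_j=\inf_{f\in\mathcal F}\mathbb E_0\big[w_j(f-r^\star)^2\big].
$$

We suppress the dependence on $B$. For every bounded $\phi$,

$$
\mathbb E_0[w_j\phi]=\mathbb E_j[\min\{1,Be\}\phi],\qquad \mathbf 1_{G_j}\le w_j\le B\mathbf 1_{G_j},\qquad \mathbb E_0w_j=1-\nu_j\le1. \tag{3}
$$

### 3.3 Defensive Reward Model Training

Fix a finite set of caps $\mathcal B\subset[1,\infty)$ and put $J=N|\mathcal B|$. Let $\mathcal H$ be a set of $M$ functions with values in $[0,1]$ that covers $\mathcal F$ at radius $\gamma\ge0$ in $L_2(P_0)$. For a training fold of size $n$, define

$$
\Lambda_0=\log\frac{(8J)^2}{\delta_{\rm tr}},\quad \Lambda=\log\frac{(12JM)^2}{\delta_{\rm tr}},\quad
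s_0=\sqrt{\frac{2B\Lambda_0}{n}},\quad s=\sqrt{B\Big(\gamma^2+\frac{2\Lambda}{n}\Big)}. \tag{4}
$$

Note that $s_0\le s$ and that $s_0$ does not depend on the model class.

A *test* is a function $b(z,u)$. It is the stake bet on the prediction $u$ being too high at impression $z$. For each candidate $j$, cap $B\in\mathcal B$, weight $v\in\{\mathbf 1_{G_j},\widehat w_j/B\}$, sign $\sigma\in\{\pm1\}$ and $h\in\mathcal H$, we use these tests.

| Test | Stake $b(z,u)$ | Number | Initial wealth |
|---|---|---|---|
| mean | $\frac12\sigma v(z)\min\{s_0,1\}$ | $4J$ | $1/(8J)$ |
| hinge | $\frac12\sigma v(z)\min\{(\sigma(u-h(z))-s)_+,\ s\}$ | $4JM$ | $1/(12JM)$ |
| quadratic | $\frac14v(z)(u-h(z))$ | $2JM$ | $1/(12JM)$ |

The initial wealths $K_{0,i}$ sum to one. Every stake is continuous and nondecreasing in $u\in[0,1]$, with absolute value at most $1/2$. For $t=1,\dots,n$, set

$$
S_t(z,u)=\sum_iK_{t-1,i}\,b_i(z,u),\qquad g_t(z)=\min\{u\in[0,1]:S_t(z,u)\ge0\}, \tag{5}
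$$

with $g_t(z)=1$ if the set is empty. On reading $(Z_t,Y_t)$, update

$$
\xi_{t,i}=b_i\big(Z_t,g_t(Z_t)\big)\big(g_t(Z_t)-Y_t\big),\qquad K_{t,i}=K_{t-1,i}(1+\xi_{t,i}). \tag{6}
$$

The *defensive reward model* is $\widehat r=\frac1n\sum_{t=1}^ng_t$. Evaluating $g_t(z)$ amounts to finding a zero of a monotone piecewise linear function of one variable.

The choice (5) prevents the total wealth from growing, so no test can profit much. Tests weighted by $\widehat w_j$ protect against a poor model class. Tests weighted by $\mathbf 1_{G_j}$ protect against a poor classifier.

### 3.4 Value Estimation Error Decomposition

**Assumption 3.2.**

- (A1) The weight $\widetilde w$ and the set $\mathcal H$ are fixed before the training fold is read, and we condition on them. Every $f\in\mathcal F$ has some $h\in\mathcal H$ with $\mathbb E_0(f-h)^2\le\gamma^2$.
- (A2) The training pairs $(Z_t,Y_t)_{t\le n}$ are i.i.d. logged observations.
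- (A3) The replay contexts $X'_1,\dots,X'_m$ are i.i.d. from $P_X$ and independent of all other data.

**Theorem 3.3 (Replay-DM value error for the defensive reward model).** *Let $\delta_{\rm tr},\delta_{\rm ev}\in(0,1)$. Under Assumption 3.2, with probability at least $1-\delta_{\rm tr}-\delta_{\rm ev}$, for all candidates $j$ and all $B\in\mathcal B$,*

$$
|\widehat V_j^{\rm DM}-V_j|\le\min\big\{\varepsilon_j+3s_0,\ \ (B-1)\alpha_j+4s,\ \ \Pi_j\big\}+\nu_j+\sqrt{\frac{\log(2N/\delta_{\rm ev})}{2m}}, \tag{7}
$$

*where $\Pi_j=\|\widehat w_j-w_j\|_{L_2(P_0)}\big(\sqrt{A_j}+3s/\sqrt B\big)+(2+\varepsilon_j)s_0$. On the same event,*

$$
\mathcal E_j\le2\alpha_j+\min\{\varepsilon_j,(B-1)\alpha_j\}+5s, \tag{8}
$$

$$
\mathcal E_j\le\sqrt{A_j+\min\{\varepsilon_j,(B-1)A_j\}}+3s. \tag{9}
$$

The first entry of the minimum in (7) is small when the weights are accurate, and it does not involve the model class. The second is small when the class fits candidate $j$, and it does not involve the classifier. The third is a DR-type product bound, here attained by replay alone. The proof is in Appendix A.

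The next corollary restates the result in the quantities of (1). Its proof is in Appendix B.

**Corollary 3.4 (Comparison with mixture-weighted training).** *For every cap, $\sum_j\beta_j\varepsilon_j\le\varepsilon_w$ and $\sum_j\beta_jA_j\le c_\ell A_{\mathcal F}$. On the event of Theorem 3.3, the following hold.*

*(i) If $B=1/\tau-1\in\mathcal B$, then $\nu_j\le\mu_j(\tau)$ and*

$$
\mathcal E^{\rm ov}_j(\tau)\le\min\Big\{2\alpha_j+\frac{\varepsilon_w}{\beta_j},\ \ \frac{\alpha_j}{\tau},\ \ \sqrt{\frac{c_\ell A_{\mathcal F}+\varepsilon_w}{\beta_j}}\Big\}+5s .
$$

*(ii) If $W/\beta_j\in\mathcal B$, then*

$$
|\widehat V_j^{\rm DM}-V_j|\le\frac{\varepsilon_w}{\beta_j}+P_j(e=0)+3\sqrt{\frac{2W\Lambda_0}{\beta_jn}}+\sqrt{\frac{\log(2N/\delta_{\rm ev})}{2m}} .
$$

Both losses considered by Malmir et al. satisfy $2c_\ell L_{\max}\ge1$. The term $\varepsilon_w/\beta_j$ is therefore at most the *square* of the overlap bound in (1). Moreover, $P_j(e=0)\le\mu_j(\tau)$ for every $\tau$.

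**Remark 3.5 (The training step has to change).** Take $N=1$, $B=2$, $Y\equiv0$, and $e=1/2$ and $\widetilde w=1$ on $G_1$. Let $\mathcal F$ consist of the constant $\sqrt\alpha/2$ and the indicator of a set of contexts of mass $\alpha$. Weighted least squares eventually selects the constant. Its DM error tends to $\sqrt\alpha/2$, and its DR error tends to $\sqrt\alpha/4$. The limit of (7) is at most $\alpha$.

It is also necessary to leave the class. Let the logger be uniform on $N$ actions, and take $\pi_j\equiv j$, $r^\star\equiv1$ and $\mathcal F=\{\mathbf 1_{G_1},\dots,\mathbf 1_{G_N}\}$. At $B=N$, all $\alpha_j$ and $\nu_j$ vanish. Yet every model in the convex hull of $\mathcal F$ has value error at least $1-1/N$ on some candidate.

**Remark 3.6 (Choosing the cover).** If $\mathcal F$ is finite, for instance a list of networks trained on another fold, take $\mathcal H=\mathcal F$ and $\gamma=0$. Any sup-norm cover also satisfies (A1).

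When impressions are Euclidean vectors, a cover can be built from $n$ further unlabeled impressions. Theorem 11.2 of Györfi et al. (2002) states that a class $\mathcal G$ bounded by one in absolute value satisfies

$$
\Pr\{\exists g\in\mathcal G:\|g\|>2\|g\|_n+t\}\le3\,\mathbb E\,\mathcal N_2\big(\sqrt2\,t/24,\mathcal G,Z_1^{2n}\big)\exp(-nt^2/288).
$$

Here $\|\cdot\|$ and $\|\cdot\|_n$ are the population and empirical $L_2$ norms, and $\mathcal N_2$ is the empirical covering number. Let $\mathcal N(\gamma_0)$ bound the empirical covering numbers of $\mathcal F$, and take $\mathcal G=\mathcal F-\mathcal F$ and $t=34\gamma_0$. If $n\gamma_0^2\ge\log(3\mathcal N(\gamma_0)/\delta)$, an empirical $\gamma_0$-cover inside $\mathcal F$ satisfies (A1) with $\gamma=36\gamma_0$, with probability at least $1-\delta$. For pseudo-dimension $d$ and $\delta=\delta_{\rm tr}$, this gives $s=O\big(\sqrt{B(d\log n+\log(2J/\delta))/n}\big)$.

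**Corollary 3.7 (Selection regret and offline-vs-A/B routing).** *Let $\hat\jmath$ maximize $\widehat V_j^{\rm DM}$, and let $U_j$ be the right side of (7) minimized over $\mathcal B$. On the event of Theorem 3.3,*

$$
\mathrm{Regret}:=\max_jV_j-V_{\hat\jmath}\le2\max_jU_j .
$$

*Fix $N$ and $B$, and suppose that $s$, $\delta_{\rm tr}$, $\delta_{\rm ev}$ and $\log(2N/\delta_{\rm ev})/m$ tend to zero. If $\min\{\varepsilon_j,\alpha_j\}\to0$ in probability for each $j$, then $\Pr(\mathrm{Regret}>2\max_j\nu_j+\eta)\to0$ for every $\eta>0$.*

Offline selection is thus asymptotically safe whenever $2\max_j\nu_j$ is within the regret budget. The corresponding rule of Malmir et al. needs both $A_{\mathcal F}\to0$ and $\varepsilon_w\to0$. Here either kind of accuracy suffices, and which one holds may differ between candidates. The proof is in Appendix C.

## 4 Optimality of the Bound

### 4.1 Instances and Procedures

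Fix $B\ge1$. Let $\mathcal P(\alpha,\varepsilon,\nu)$ be the set of instances $(e,r^\star,\mathcal F,\widetilde w)$ with one candidate, two actions, contexts uniform on $[0,1)$, Bernoulli rewards and $|\mathcal F|\le2$, such that

$$
\alpha_1\le\alpha,\qquad\varepsilon_1\le\varepsilon,\qquad\nu_1\le\nu .
$$

Using such simple instances strengthens the lower bounds, since Theorem 3.3 holds in general.

A *procedure* receives $n$ logged observations together with $\mathcal F,\widetilde w,\pi_1,P_X,B,\alpha,\varepsilon,\nu$. It may randomize. It returns a value estimate $\widehat V_1\in[0,1]$, which need not come from replay, or a $[0,1]$-valued model $\widehat r$.

**Definition 4.1 (Consistency).** A procedure is *consistent* if its error, $|\widehat V_1-V_1|$ or $\mathbb E_1|\widehat r-r^\star|$ respectively, tends to zero in expectation at every fixed instance with $r^\star\in\mathcal F$ and with $e$ and $\widetilde w$ bounded away from zero on $G_1$.

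Weighted DM and DR estimators have this property. So does the defensive model with $\mathcal H=\mathcal F$, $m=n$ and $\delta_{\rm tr}=1/n$, by (14) below.

### 4.2 Limiting Errors

**Theorem 4.2 (First-order minimax errors).** *Let $\alpha,\nu\in[0,1/4]$ and $\varepsilon\ge0$. Put*

$$
D=\min\{\varepsilon,(B-1)\alpha\},\qquad D^\circ=\min\{\varepsilon/2,(B-1)\alpha\},\qquad\rho=\frac{1-2\alpha}{1+2D},
$$

*and let $R$ be any entry of the following table.*

| Procedures | Instances | Value error | Overlap error $\mathcal E_1$ |
|---|---|---|---|
| consistent | $\mathcal P(\alpha,\varepsilon,\nu)$ | $D+\nu$ | $2\alpha+D$ |
| all | $\mathcal P(\alpha,\varepsilon,0)$ | $D^\circ$ | $2\alpha+D^\circ$ |

*Every procedure of the stated kind satisfies $\liminf_n\sup_{\mathcal P}\mathbb E[\text{error}]\ge\rho R$. Some procedure of that kind satisfies $\limsup_n\sup_{\mathcal P}\mathbb E[\text{error}]\le R$. The defensive model attains both upper bounds in the first row without using $\alpha$, $\varepsilon$ or $\nu$.*

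Since $\rho\ge1-2(\alpha+D)$, the upper and lower bounds agree to first order, uniformly in $B$ and in the ratio $\varepsilon/\alpha$. The hard instances satisfy $\mathcal E_1=\mathcal E_1^{\rm ov}(\tau)$, $\nu_1=\mu_1(\tau)$ and $\varepsilon_1=\varepsilon_w$ at $\tau=1/(B+1)$. The lower bounds therefore apply to the quantities in (1) as well.

Comparing the rows gives the price of consistency. A procedure can halve the effect of weight error, but only by remaining biased on some correctly specified instance. The proof is in Appendix D.

### 4.3 Sampling Terms

**Proposition 4.3 (Sampling lower bounds).** *Let $B\ge2$, let $d\ge1$ be an integer, and put $\eta=\frac1{10}\min\{1,\sqrt{Bd/n}\}$. For any procedure, each of the following holds on some three-action instance in which all $\varepsilon_j$ and $\nu_j$ vanish.*

1. *$N=2^d$, $|\mathcal F|=2$ and $\mathbb E\max_j|\widehat V_j-V_j|\ge\eta/4$.*
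2. *$N=2^d$, $|\mathcal F|=2$ and $\mathbb E\max_{j:\alpha_j=0}\mathcal E_j\ge\eta/8$.*
3. *$N=1$, $|\mathcal F|=2^d$, $\alpha_1=0$ and $\mathbb E\,\mathcal E_1\ge\eta/4$.*

For one cap and fixed confidence, the order $\sqrt{B\log N/n}$ of $s_0$ in (7) is therefore optimal. For finite classes, so is the order $\sqrt{B\log(N|\mathcal F|)/n}$ of $s$ in (8) and (9). The proof is a standard Assouad argument and is in Appendix E.

## 5 Conclusions

We studied replay evaluation of many candidates with one reward model and estimated weights. Sharing the model costs only a logarithm of the number of candidates in the sampling terms. For each candidate, the remaining value error is $\min\{\varepsilon_j,(B-1)\alpha_j\}+\nu_j$. No consistent procedure improves this expression to first order in the worst case, even one built for that candidate alone.

**Limitations.** The results are theoretical, and we report no experiments. The running time is polynomial in the size of the cover, which can be exponential in the dimension of $\mathcal F$. The context must contain everything a candidate uses to choose its action. As in (1), the population errors are not observable, so finite-sample routing needs external bounds on them. We do not claim that $s$ is the best sampling term for the value error when the weights are inaccurate; for rich classes, per-candidate balancing can have a smaller one. The second-order gap between $\rho R$ and $R$ remains open.

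## Appendix A. Proof of Theorem 3.3: Replay-DM Value Error

Write $\mathbb E^{(t)}$ for expectation conditional on the first $t-1$ training observations.

**Lemma A.1.** *Let $K_{0,i}>0$ sum to one, and let $K_{t,i}=K_{t-1,i}(1+\xi_{t,i})$ for adapted variables with $|\xi_{t,i}|\le1/2$. Suppose that $\sum_iK_{t-1,i}\xi_{t,i}\le0$ for every $t$. Then, with probability at least $1-\delta$, for all $i$,*

$$
\sum_{t=1}^n\mathbb E^{(t)}\big[\xi_{t,i}-2\xi_{t,i}^2\big]\le\log\frac1{K_{0,i}^2\,\delta}.
$$

*Proof.* The total wealth never increases and all wealths are positive, so $K_{n,i}\le1$. Equivalently, $\prod_t(1+\xi_{t,i})^{-1}\ge K_{0,i}$. The variable

$$
L_i=\prod_{t=1}^n\frac{(1+\xi_{t,i})^{-1}}{\mathbb E^{(t)}[(1+\xi_{t,i})^{-1}]}
$$

is positive with mean one. By Markov's inequality and a union bound, $L_i\le1/(K_{0,i}\delta)$ for all $i$ with probability at least $1-\delta$. For $|\xi|\le1/2$,

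$$
(1+\xi)^{-1}=1-\xi+\frac{\xi^2}{1+\xi}\le1-(\xi-2\xi^2).
$$

On that event we therefore have

$$
K_{0,i}\le L_i\prod_t\mathbb E^{(t)}\big[(1+\xi_{t,i})^{-1}\big]\le\frac1{K_{0,i}\delta}\exp\Big(-\sum_t\mathbb E^{(t)}[\xi_{t,i}-2\xi_{t,i}^2]\Big).\qquad\square
$$

**Lemma A.2.** *For real $u,h,f,r$, for $s>0$ and for $\sigma\in\{\pm1\}$, put $k_\sigma=\min\{(\sigma(u-h)-s)_+,s\}$. Then*

$$
\sigma k_\sigma(u-r)-k_\sigma^2\ \ge\ s\big[(\sigma(u-f)-3s)_+-(\sigma(r-f))_+\big]-\tfrac14(f-h)^2. \tag{10}
$$

*Proof.* By symmetry take $\sigma=1$. Write $k=k_1$ and $y=u-h-s$. Checking the cases $y\le0$, $0\le y\le s$ and $y\ge s$ gives $k(y-k)=s(y-s)_+$. Since $u-r=y-(r-h-s)$ and $0\le k\le s$,

$$
k(u-r)-k^2\ge s\big[(u-h-2s)_+-(r-h-s)_+\big].
$$

Subadditivity of the positive part gives

$$
(u-f-3s)_+\le(u-h-2s)_++(h-f-s)_+,\qquad(r-h-s)_+\le(r-f)_++(f-h-s)_+ .
$$

The two remainders sum to $(|f-h|-s)_+$, which is at most $(f-h)^2/(4s)$. $\square$

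**The training event.** Each $g_t$ is measurable, because $\{g_t\le u\}=\{S_t(\cdot,u)\ge0\}$ for $u<1$. By continuity, $S_t(z,g_t(z))$ is zero when $0<g_t(z)<1$. It is nonnegative when $g_t(z)=0$ and nonpositive when $g_t(z)=1$. In each case,

$$
\sum_iK_{t-1,i}\xi_{t,i}=S_t\big(Z_t,g_t(Z_t)\big)\big(g_t(Z_t)-Y_t\big)\le0 .
$$

Apply Lemma A.1 and use $|g_t(Z_t)-Y_t|\le1$. With probability at least $1-\delta_{\rm tr}$, every test $b$ satisfies

$$
\frac1n\sum_{t=1}^n\mathbb E_0\Big[b(Z,g_t(Z))\,(g_t-r^\star)(Z)-2\,b(Z,g_t(Z))^2\Big]\le
\begin{cases}\Lambda_0/n&\text{for mean tests,}\\ \Lambda/n&\text{otherwise.}\end{cases} \tag{11}
$$

We work on this event. Fix $j$ and $B$, and write $G=G_j$ and $\Delta=\widehat r-r^\star$. We may assume $s_0\le1$, since otherwise (7)–(9) are trivial. Fix $f\in\mathcal F$ and a cover element $h$ as in (A1). Put

$$
\alpha(f)=\mathbb E_0[w_j|f-r^\star|],\qquad A(f)=\mathbb E_0[w_j(f-r^\star)^2].
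$$

The event does not depend on $f$. It thus suffices to prove each bound with $\alpha(f)$ and $A(f)$ in place of $\alpha_j$ and $A_j$, and then take the infimum.

**What the tests give.** Let $v\in\{\mathbf 1_G,\widehat w_j/B\}$, so that $v^2\le v$. For the mean tests, (11) and the identity $2\Lambda_0/n=s_0^2/B$ give

$$
|\mathbb E_0[v\Delta]|\le s_0\,\mathbb E_0v+s_0/B. \tag{12}
$$

For a hinge test, the integrand in (11) is at least $v/2$ times the left side of (10), with $u=g_t$ and $r=r^\star$. The right side of (10) is convex in $u$. Jensen's inequality over $t$ gives, for both signs,

$$
\mathbb E_0\big[v(\sigma(\widehat r-f)-3s)_+\big]-\mathbb E_0\big[v(\sigma(r^\star-f))_+\big]\le\frac{2\Lambda/n+\gamma^2/4}{s}\le\frac sB. \tag{13}
$$

For a quadratic test, the integrand is at least

$$
\frac v8\big[2(g_t-h)(g_t-r^\star)-(g_t-h)^2\big]=\frac v8\big[(g_t-r^\star)^2-(h-r^\star)^2\big].
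$$

Jensen's inequality and $8\Lambda/n\le4s^2/B$ then give

$$
\mathbb E_0[v\Delta^2]\le\mathbb E_0[v(h-r^\star)^2]+4s^2/B. \tag{14}
$$

**Absolute-error bound (8).** Let $\phi=(|\widehat r-f|-3s)_+-|f-r^\star|$, which lies in $[-1,1]$. The triangle inequality gives $|\Delta|\le2|f-r^\star|+3s+\phi$. Hence, by (3),

$$
\mathcal E_j\le2\alpha(f)+3s+\mathbb E_0[w_j\phi]. \tag{15}
$$

Adding (13) over the two signs gives $\mathbb E_0[v\phi]\le2s/B$. With $v=\widehat w_j/B$, this yields $\mathbb E_0[w_j\phi]\le2s+\varepsilon_j$. With $v=\mathbf 1_G$ and (3), it yields

$$
\mathbb E_0[w_j\phi]\le B\,\mathbb E_0\big[\mathbf 1_G(|\widehat r-f|-3s)_+\big]-\alpha(f)\le(B-1)\alpha(f)+2s .
$$

Substituting either estimate into (15) proves (8).

**Squared-error bound (9).** Apply (14) with $v=\widehat w_j/B$. Since $|\Delta^2-(h-r^\star)^2|\le1$ and $\mathbb E_0[w_j(f-h)^2]\le B\gamma^2\le s^2$,

$$
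\mathbb E_0[w_j\Delta^2]\le\mathbb E_0[w_j(h-r^\star)^2]+\varepsilon_j+4s^2\le\big(\sqrt{A(f)}+s\big)^2+\varepsilon_j+4s^2\le\big(\sqrt{A(f)+\varepsilon_j}+3s\big)^2 .
$$

With $v=\mathbf 1_G$, the same inequality (14) gives

$$
\big(\mathbb E_0[\mathbf 1_G\Delta^2]\big)^{1/2}\le\sqrt{A(f)}+\gamma+2s/\sqrt B\le\sqrt{A(f)}+3s/\sqrt B. \tag{16}
$$

Hence $(\mathbb E_0[w_j\Delta^2])^{1/2}\le\sqrt{BA(f)}+3s$. By Cauchy–Schwarz, $\mathcal E_j^2\le\mathbb E_0[w_j\Delta^2]$, and (9) follows.

**Replay decomposition.** By (A3), Hoeffding's inequality and a union bound, with probability at least $1-\delta_{\rm ev}$ every $j$ satisfies

$$
|\widehat V_j^{\rm DM}-\mathbb E_j\widehat r|\le\sqrt{\log(2N/\delta_{\rm ev})/(2m)} .
$$

By (3),

$$
\mathbb E_j\widehat r-V_j=\mathbb E_0[w_j\Delta]+\mathbb E_j[(1-Be)_+\Delta],
$$

and the last term has absolute value at most $\nu_j$. It remains to bound $|\mathbb E_0[w_j\Delta]|$ by each entry of the minimum in (7).

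**Weight and product bounds.** We have $\mathbb E_0\widehat w_j\le1+\varepsilon_j$. So (12) with $v=\widehat w_j/B$ gives

$$
|\mathbb E_0[w_j\Delta]|\le|\mathbb E_0[(w_j-\widehat w_j)\Delta]|+(2+\varepsilon_j)s_0 .
$$

If $\varepsilon_j\le1$, the right side is at most $\varepsilon_j+3s_0$. If $\varepsilon_j>1$, the left side is at most $1<\varepsilon_j$. This proves the first entry. Since $w_j-\widehat w_j$ vanishes off $G$, Cauchy–Schwarz and (16) give the entry $\Pi_j$.

**Model bound.** Let $p=P_0(G)$. By (3), $0\le w_j-\mathbf 1_G\le(B-1)\mathbf 1_G$ and $\mathbb E_0[w_j-\mathbf 1_G]\le1-p$. For either sign,

$$
\sigma\Delta\le3s+(\sigma(\widehat r-f)-3s)_++(\sigma(f-r^\star))_+ .
$$

Using (12) and (13) with $v=\mathbf 1_G$, and then $s_0\le s$,

$$
\begin{aligned}
\sigma\,\mathbb E_0[w_j\Delta]&=\sigma\,\mathbb E_0[\mathbf 1_G\Delta]+\mathbb E_0[(w_j-\mathbf 1_G)\sigma\Delta]\\
&\le s_0p+\frac{s_0}B+3s(1-p)+(B-1)\Big(\mathbb E_0[\mathbf 1_G|f-r^\star|]+\frac sB\Big)\\
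&\le(B-1)\alpha(f)+4s .
\end{aligned}
$$

This is the second entry. A union bound over the training and replay events completes the proof. $\square$

## Appendix B. Proof of Corollary 3.4: Comparison with Mixture-Weighted Training

On $G_j\cap\{e>0\}$, the weights $\widehat w_j$ and $w_j$ are the projections of $\widetilde w/p_{\rm mix}$ and $1/e$ onto $[1,B]$. Projection is 1-Lipschitz, so

$$
\sum_j\beta_j|\widehat w_j-w_j|\le p_{\rm mix}\Big|\frac{\widetilde w}{p_{\rm mix}}-\frac1e\Big|=|\widetilde w-w|
$$

wherever $e>0$ and $p_{\rm mix}>0$. The left side vanishes where $p_{\rm mix}=0$. Hence $\sum_j\beta_j\varepsilon_j\le\varepsilon_w$. Also $\sum_j\beta_jw_j\le w$, so (2) gives $\sum_j\beta_jA_j\le c_\ell A_{\mathcal F}$.

**Part (i).** On $\mathcal O_j(\tau)$ we have $e/(e+1)\ge\tau$, that is, $Be\ge1$. Thus $\nu_j\le\mu_j(\tau)$, and $\mathcal E_j^{\rm ov}(\tau)\le\mathcal E_j$ by (3). Now apply (8) and (9), noting that $2+(B-1)=1/\tau$.

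**Part (ii).** Take $B=W/\beta_j$. On $G_j$ we have $p_{\rm mix}\ge\beta_j$, so $\widetilde w/p_{\rm mix}\le B$. Considering $1/e\le B$ and $1/e>B$ separately gives, on $G_j\cap\{e>0\}$,

$$
|\widehat w_j-w_j|+(1/e-B)_+\le\Big|\frac{\widetilde w}{p_{\rm mix}}-\frac1e\Big|\le\frac{|\widetilde w-w|}{\beta_j}.
$$

Since $\mathbb E_0[\mathbf 1_{G_j}(1/e-B)_+]=\nu_j-P_j(e=0)$, integration gives $\varepsilon_j+\nu_j\le\varepsilon_w/\beta_j+P_j(e=0)$. The first entry of (7) completes the proof. $\square$

## Appendix C. Proof of Corollary 3.7: Selection Regret and Routing

Let $j^\star$ maximize $V_j$. Since $\widehat V^{\rm DM}_{\hat\jmath}\ge\widehat V^{\rm DM}_{j^\star}$, we have $V_{j^\star}-V_{\hat\jmath}\le U_{j^\star}+U_{\hat\jmath}$. At the fixed cap $B$,

$$
U_j\le\nu_j+B\min\{\varepsilon_j,\alpha_j\}+4s+\sqrt{\log(2N/\delta_{\rm ev})/(2m)} .
$$

Every term except $\nu_j$ tends to zero in probability, and the failure probability tends to zero. $\square$

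## Appendix D. Proof of Theorem 4.2: First-Order Minimax Errors

**Hidden types.** In the lower-bound instances the candidate always plays action 1. On the other action, $r^\star$, $\widetilde w$ and all members of $\mathcal F$ vanish. We therefore describe functions of the context only.

Divide $[0,1)$ into one block or two equal blocks, and take $\widetilde w$ and the members of $\mathcal F$ constant on blocks. Give each block a finite distribution of *types* $(\mathsf e,\mathsf r)$, each specifying a propensity and a mean reward. For even $T$, cut $[0,1)$ into $T$ equal cells. In each cell, lay out the types of its block as intervals in the prescribed proportions. Then rotate each cell's layout cyclically by an independent uniform shift. Every choice of shifts defines a *hidden instance*. All hidden instances have the same $V_1,\alpha_1,\varepsilon_1,\nu_1$; call their value $V^{\rm hid}$.

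The *smoothed instance* has, on each block, the constant propensity $\mathbb E[\mathsf e]$ and the constant mean reward $\mathbb E[\mathsf e\mathsf r]/\mathbb E[\mathsf e]$. Write $\overline{\mathbb E}$ for expectation when the data come from this instance.

Draw random shifts, $n$ logged observations, and one test context $X$. The $n+1$ contexts lie in distinct cells except with probability at most $\binom{n+1}2/T$. Given contexts in distinct cells, their types are independent draws from their blocks' distributions. Because rewards are Bernoulli, the logged actions and rewards then have exactly the conditional law of the smoothed instance. They are also independent of the type of $X$.

All losses lie in $[0,1]$. Suppose the hidden instances belong to $\mathcal P$, and let $T\to\infty$ at fixed $n$. Using (3), we obtain

$$
\sup_{\mathcal P}\mathbb E|\widehat V_1-V_1|\ge\overline{\mathbb E}|\widehat V_1-V^{\rm hid}|,\qquad
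\sup_{\mathcal P}\mathbb E\,\mathcal E_1\ge\overline{\mathbb E}\big[\min\{1,B\mathsf e\}\,|\widehat r(X)-\mathsf r|\big], \tag{17}
$$

where $(\mathsf e,\mathsf r)$ is drawn from the block of $X$, independently of the data.

**Lower bounds for consistent procedures.** Let $\kappa=1+D/\alpha\in[1,B]$, with $\kappa=1$ if $\alpha=0$. Use two blocks.

- On block I, set $\widetilde w=B$. The type is $(\kappa/B,1)$ with probability $2\alpha$ and $(1/B,0)$ otherwise.
- On block II, set $\widetilde w=1$. The type is $(0,0)$ with probability $2\nu$ and $(1,1)$ otherwise.

The smoothed mean reward is $1$ on block II. On block I it is

$$
\bar r=\frac{2\alpha\kappa}{1-2\alpha+2\alpha\kappa}=\frac{2(\alpha+D)}{1+2D}=1-\rho .
$$

Let $\mathcal F=\{f_0,f_1\}$, where $f_0=(\bar r,1)$ and $f_1=(0,1)$ on the two blocks. In a hidden instance, $f_1$ shows that $\alpha_1\le\alpha$. Also $\varepsilon_1=\alpha(\kappa-1)=D\le\varepsilon$ and $\nu_1=\nu$. So the hidden instances lie in $\mathcal P(\alpha,\varepsilon,\nu)$, and $V^{\rm hid}=\alpha+\frac12-\nu$.

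The smoothed instance has $r^\star=f_0\in\mathcal F$ and propensities at least $\min\{1/B,1/2\}$. Under it, consistency forces $\widehat V_1\to(\bar r+1)/2$, respectively $\widehat r\to f_0$ in $L_1$. The first right side in (17) thus tends to

$$
\bar r/2-\alpha+\nu=\rho D+\nu\ge\rho(D+\nu).
$$

The second tends to

$$
\tfrac12\big[2\alpha(1-\bar r)+(1-2\alpha)\bar r\big]=\rho(2\alpha+D).
$$

**Lower bounds for all procedures.** Use one block, with $\widetilde w=B$. Let $\kappa=1+D^\circ/\alpha\in[1,B]$, again with $\kappa=1$ if $\alpha=0$, and put

$$
\lambda=\frac1{1+2\alpha+2D^\circ},\qquad q=2\alpha\lambda,\qquad\theta=\frac{\alpha+D^\circ}{1+2D^\circ}\le\frac12 .
$$

Then $(1-q)\theta=q\kappa/2=\lambda(\alpha+D^\circ)$. Let $\mathcal F$ consist of the constants $\frac12\pm\theta$. For $\sigma\in\{\pm1\}$, let the type be

$$
\big(1/B,\ \tfrac12+\sigma\theta\big)\ \text{with probability }1-q,\qquad\big(\kappa/B,\ \tfrac12-\tfrac\sigma2\big)\ \text{with probability }q .
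$$

For either sign, the hidden instances have $\nu_1=0$ and

$$
\alpha_1\le q\big(\tfrac12+\theta\big)=\alpha\lambda(1+2\theta)\le\alpha,\qquad\varepsilon_1=q(\kappa-1)=2\lambda D^\circ\le\varepsilon .
$$

Both signs have the same smoothed instance, whose mean reward is $1/2$. We may therefore average (17) over $\sigma$. The two values are

$$
V^{\rm hid}=\tfrac12+\sigma\big((1-q)\theta-q/2\big)=\tfrac12+\sigma\lambda D^\circ,
$$

so the average value error is at least $\lambda D^\circ$. For any prediction $u$, the average of $|u-\mathsf r|$ over the sign and the type is at least

$$
(1-q)\theta+q/2=\lambda(2\alpha+D^\circ).
$$

Finally, $\lambda\ge1/(1+2\alpha+2D)\ge\rho$, because $(1-2\alpha)(1+2\alpha+2D)\le1+2D$.

**Upper bounds in the first row.** Apply Theorem 3.3 with $\mathcal B=\{B\}$, $\mathcal H=\mathcal F$, $m=n$ and $\delta_{\rm tr}=\delta_{\rm ev}=1/n$. Replay contexts can be simulated from the known $P_X$. Errors are at most one on the failure event.

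**Upper bounds in the second row.** If $(B-1)\alpha\le\varepsilon/2$, the defensive model already suffices. Otherwise we center the rewards. We give the construction for any $N$, under Assumption 3.2 with a single cap. For $z=(X_t,a)\in\bigcup_jG_j$, define

$$
\widetilde Y_t(z)=\tfrac12+\mathbf 1\{Z_t=z\}\,\omega(z)\big(Y_t-\tfrac12\big),\qquad\zeta(z)=|1-e(z)\omega(z)| .
$$

Conditionally on $X_t$, for every $u\in[0,1]$,

$$
|\mathbb E\widetilde Y_t-r^\star|\le\frac\zeta2,\qquad|u-\widetilde Y_t|\le B,\qquad\mathbb E(u-\widetilde Y_t)^2\le\frac{1+e(2\omega+\omega^2)}4\le B(1+\zeta). \tag{18}
$$

Consider a candidate with $\nu_j=0$. By (3), $\mathbb E_j[\,\cdot\,]=\mathbb E_0[w_j\,\cdot\,]$ and $\mathbb E_j\zeta=\varepsilon_j$.

For the value, average $\widetilde Y_t(X_t,\pi_j(X_t))$ over $t$ and project onto $[0,1]$. By (18), the expected error is at most $\varepsilon_j/2+\sqrt{B(1+\varepsilon_j)/n}$.

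For the model, run (5) with one test for each pair $(j,h)$. Its initial wealth is $1/(NM)$ and its stake is

$$
b(z,u)=\frac{\mathbf 1_{G_j}(z)}{2B}\,(k_{1}-k_{-1}),
$$

where $k_\sigma$ is as in Lemma A.2 with $h=h(z)$. Replace the payoff in (6) by

$$
\xi_t=b(z,g_t(z))\big(g_t(z)-\widetilde Y_t(z)\big)\quad\text{at }z=(X_t,\pi_j(X_t)).
$$

Then $|\xi_t|\le1/2$. Every stake is nonpositive at $u=0$ and nonnegative at $u=1$, so $S_t(z,g_t(z))=0$ for all $z$. Grouping the tests by the action their candidate takes at $X_t$ shows that $\sum_iK_{t-1,i}\xi_{t,i}=0$. Lemma A.1 therefore applies, with right side at most $\Lambda$.

At most one of $k_1,k_{-1}$ is nonzero, and both are at most $s$. Fix $f\in\mathcal F$ with cover element $h$. Combining (18) with the sum of (10) over both signs gives, at $z=(X_t,\pi_j(X_t))$,

$$
2B\,\mathbb E^{(t)}[\xi_t-2\xi_t^2\mid X_t]\ge s\big[(|g_t-f|-3s)_+-|r^\star-f|\big]-\tfrac12(f-h)^2-\big(\tfrac s2+s^2\big)\zeta .
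$$

Integrate over $X_t$, average over $t$, and apply Jensen's inequality. With $\phi$ as in Appendix A,

$$
\mathbb E_j\phi\le\big(\tfrac12+s\big)\varepsilon_j+\frac{2B\Lambda/n+B\gamma^2/2}s\le\frac{\varepsilon_j}2+(1+\varepsilon_j)s .
$$

Inequality (15) holds for any model. Hence, with probability at least $1-\delta_{\rm tr}$, every candidate with $\nu_j=0$ satisfies

$$
\mathcal E_j\le2\alpha_j+\varepsilon_j/2+(4+\varepsilon_j)s .
$$

Taking $\mathcal H=\mathcal F$, $\delta_{\rm tr}=1/n$ and $n\to\infty$ completes the proof. $\square$

## Appendix E. Proof of Proposition 4.3: Sampling Lower Bounds

Let contexts be uniform on $\{1,\dots,d\}$ and let the actions be $-1,0,1$. Set $e(x,\pm1)=1/B$ and $\widetilde w=w$. For $\sigma\in\{\pm1\}^d$, let rewards be Bernoulli with mean $r_\sigma(x,a)=\frac12+\eta a\sigma_x$. The candidates below use only the actions $\pm1$, so $\varepsilon_j=\nu_j=0$.

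Flipping one coordinate of $\sigma$ changes the law of the data by a Kullback–Leibler divergence of at most

$$
n\cdot\frac2{Bd}\cdot\frac{4\eta^2}{1/4-\eta^2}\le\frac{34\,n\eta^2}{Bd}\le0.34 .
$$

By Pinsker's inequality, the total variation distance is below $1/2$. Under a uniform prior on $\sigma$, any guess of $\sigma_x$ is therefore wrong with probability at least $1/4$.

For claims 1 and 2, let the candidates be all $2^d$ maps into $\{\pm1\}$, and let $\mathcal F=\{\frac12-\eta,\frac12+\eta\}$. Let $\hat\sigma$ be the candidate with the largest estimated value. Its regret is $2\eta$ times the fraction of coordinates on which it differs from $\sigma$, so the expected regret is at least $\eta/2$. The regret is also at most $2\max_j|\widehat V_j-V_j|$. This proves claim 1.

Next, guess $\sigma_x$ by the sign of $\widehat r(x,1)-\frac12$. A wrong guess implies $|\widehat r(x,1)-r_\sigma(x,1)|\ge\eta$, so

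$$
\mathbb E\Big[\frac1d\sum_x|\widehat r(x,1)-r_\sigma(x,1)|\Big]\ge\frac\eta4. \tag{19}
$$

The candidates $\sigma$ and $-\sigma$ both have zero approximation error, and each impression $(x,1)$ belongs to one of them. By (19), their expected overlap errors sum to at least $\eta/4$. This proves claim 2.

For claim 3, take the single candidate $\pi_1\equiv1$ and $\mathcal F=\{r_\sigma:\sigma\in\{\pm1\}^d\}$. Then $\alpha_1=0$, and the left side of (19) is $\mathbb E\,\mathcal E_1$. In each case the bound holds on average over $\sigma$, and hence for some $\sigma$. $\square$
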